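\documentclass{report}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\newcommand{\fn}[1]{\textnormal{\textsc{#1}}}
\newcommand{\none}{\mathbf{none}}
\newcommand{\num}{\mathit{num}}
\newcommand{\lead}{\mathit{lead}}
\newcommand{\val}{\mathit{val}}
\newcommand{\lab}{\mathit{label}}
\newcommand{\old}{\mathit{old}}
\newcommand{\new}{\mathit{new}}
\newcommand{\made}{\mathit{made}}
\newcommand{\taken}{\mathit{taken}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Down}{\mathit{Down}}
\newcommand{\rootnode}{\mathit{root}}
\newcommand{\parent}{\mathit{parent}}

\title{Write-and-f-array: a simpler implementation and proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

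\begin{abstract}
A write-and-f-array holds $N$ values, which are combined by an associative operator $f$. It has two atomic operations:
\begin{itemize}
\item read reports the combination of all the values,
\item write-and-f replaces one value and reports the new combination.
\end{itemize}
Obryk proved that the single-writer version, in which writes to the same element never overlap, has a wait-free implementation from CAS objects with $O(N\log N)$ memory, $O(1)$ steps per read and $O(\log^3N)$ steps per write-and-f. He also described a variant with $O(\log^2N)$ steps and $O(N\log^2N)$ memory.

We give a simpler proof, using a single implementation with $O(N\log N)$ memory, one step per read and $O(\log^2N)$ steps per write-and-f. As in the original, each CAS object holds a constant number of array values, array indices and $O(\log M)$-bit counters, where $M$ is the number of writes. The implementation needs no version history, binary search or round-robin helping. It yields a wait-free fetch-and-add object for $P$ threads with $O(P\log P)$ memory and $O(\log^2P)$ steps per operation.
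\end{abstract}

\tableofcontents

\chapter{Introduction}

Threads can update a shared object quickly if they carry one another's operations up a tree. The difficulty lies in the return values. A thread may sleep while its operation is applied, and the data from which its result can be computed must survive until it wakes up, however many operations follow. This work keeps that data in a fixed set of cells, with one rule for reusing them: an operation hands over what others need from its cells before it returns.

\section{Concurrent Objects}

We consider asynchronous threads that communicate through CAS objects. A CAS object holds a value and has three atomic methods. The method $\fn{rd}()$ returns the value, $\fn{wr}(y)$ replaces it by $y$, and $\fn{CAS}(o,y)$ replaces it by $y$ if it equals $o$. In that case we say that the CAS \emph{succeeds}. A \emph{step} is one call to one of these methods. Memory is measured by the number of CAS objects.

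\section{Serialization and Wait-freedom}

An implementation \emph{serializes} to a single-threaded specification (is linearizable \cite{linearizability}) if the following holds in every execution. All completed calls, and some of the unfinished ones, can be given \emph{serialization points} within their execution intervals, so that running the specification in the order of these points produces the observed return values. Calls may share a point, provided we say how they are ordered. An implementation is \emph{wait-free} if every call finishes within a bounded number of its own steps under any schedule.

\section{Snapshots}

A snapshot object \cite{snapshot} is an array whose entire contents can be read atomically. Write-and-snapshot \cite{write-and-snap} fuses this read with a write, and Jayanti's f-array \cite{f-array} replaces the contents by an aggregate of them. Obryk's write-and-f-array \cite{obryk} does both. We write its associative operator as a product, $ab=f(a,b)$. It need not be commutative or invertible. The specification is:

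\begin{algorithmic}[1]
\State \textbf{var} $v$ : array$[N]$ of values
\Function{write-and-f$_i$}{$a$}
  \State $v[i]\gets a$
  \State \Return $v[0]\,v[1]\cdots v[N-1]$
\EndFunction
\Function{read}{}
  \State \Return $v[0]\,v[1]\cdots v[N-1]$
\EndFunction
\end{algorithmic}

Like \cite{obryk}, we treat the \emph{single-writer} object: two calls to \fn{write-and-f}$_i$ with the same $i$ never overlap. The main result of \cite{obryk} implements it with $O(N\log N)$ memory, $O(\log^3N)$ steps per write and $O(1)$ steps per read. There, each node of a binary tree keeps its recent versions in a history object, which has its own serialization proof. A write finds its version by a binary search in this changing history, and a round-robin helping scheme rescues its result before the version is overwritten. We know of no other proof of this result.

For the special case of fetch-and-add with $P$ threads, earlier constructions take $O(\log^2P)$ steps \cite{closed-object,ellen-fai} or $O(\log P)$ steps \cite{ellen-woelfel}, but their memory bounds for unrestricted use are at least quadratic in $P$. The related tree of Naderibeni and Ruppert \cite{queue} bounds its memory with the help of a garbage collector, at the price of amortized step bounds.

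Our main result is a single-writer write-and-f-array with $O(N\log N)$ memory, $O(\log^2N)$ steps per write and one step per read. Its CAS objects have the same size as those in \cite{obryk}, up to a constant factor. It rests on two rules.
\begin{enumerate}
\item A node forms a new batch of writes only after its parent has taken the previous one. Every batch then consists of at most two smaller batches, so there is nothing to search.
\item A batch is stored in cells that belong to one of its members, the leader. Before returning, the leader passes the batch's result to its parts. Hence a slow thread that finds those cells reused has already been sent what it needs.
\end{enumerate}

Most of the ingredients are known. The tree of aggregates is Jayanti's \cite{f-array}, and Lemma~\ref{lem-refresh} adapts the double-refresh argument of Afek, Dauber and Touitou \cite{adt}. Merging batches in pairs, making room by advancing the ancestors, and sending results back along the merges follow the construction of Chandra, Jayanti and Tan \cite{closed-object}. A buffer that must be emptied before it is refilled also appears in \cite{ellen-woelfel}. Leaders that distribute results come from blocking combining trees \cite{yew,goodman}. The order of writes within a batch, the resulting formula for return values and the application to fetch-and-add are Obryk's, and describing the order by concatenated batches is as in \cite{queue}. Our contribution is to use the second rule as the entire memory management of a wait-free tree (Lemma~\ref{lem-context}), and the short proof that results. The proof uses no result from these papers.

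\chapter{The Mailbox Object}

We need one helper object, each of whose methods is a single step. Give the $n$-th call to \fn{write-and-f}$_i$ the \emph{name} $x=(i,n)$. We identify calls with their names. The call $x$ is \emph{retired} from the moment the call $(i,n+1)$ starts. By the single-writer assumption, a retired call has returned.

A \emph{mailbox} for a set of array indices has one CAS object $C[i]$ for each index $i$ in the set, initially $(\none,\none)$. In the code below, $i$ is the first component of $x$, and the message $m$ is never $\none$.

\begin{algorithmic}[1]
\Function{reset}{$x$}
  \State $C[i].\fn{wr}((x,\none))$
\EndFunction
\Function{put}{$x,m$}
  \State $C[i].\fn{CAS}((x,\none),(x,m))$
\EndFunction
\Function{get}{$x$}
  \State $(y,m)\gets C[i].\fn{rd}()$
  \State \Return $m$ if $y=x$, and $\none$ otherwise
\EndFunction
\end{algorithmic}

In each mailbox that it uses, the call $x$ will execute $\fn{reset}(x)$ exactly once, before any $\fn{put}(x,\cdot)$. There will be no other resets.

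\begin{observation}\label{obs-mailbox}
A call $\fn{get}(x)$ returns $\none$ or the message of an earlier $\fn{put}(x,\cdot)$. If there was such a \fn{put} and $x$ is not retired, it does not return $\none$.
\end{observation}
\begin{proof}
Only $\fn{put}(x,m)$ can store $(x,m)$ with $m\ne\none$. From $\fn{reset}(x)$ until $x$ retires, $C[i]$ is not reset again and puts for other names fail on it. So in this period the first $\fn{put}(x,\cdot)$ succeeds and its message stays in place.
\end{proof}

\chapter{The Write-and-f-array}

Adjoin an identity $e$ to the set of values. Pad the array with copies of $e$, so that $N=2^h$ with $h\ge1$. The array indices are the leaves of a complete binary tree, from left to right. An inner node $u$ has left child $u_0$ and right child $u_1$.

A \emph{label} is a triple $(\num,\lead,\val)$. It describes a node's latest batch of writes by giving its number, the name of its leader, and the product of the elements below the node after the batch. The shared memory consists of the following.
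\begin{itemize}
\item Every node $c$ has a CAS object $R[c]$. At a leaf it has the single field $\lab$. At an inner node it holds a \emph{record} $(\lab,\old,\new)$, where $\old$ and $\new$ are pairs of labels, one for each child.
\item Every node $c$ except the root has two mailboxes, $\Up[c]$ and $\Down[c]$, for the leaves of its subtree.
\end{itemize}
For a record $r$, let $J(r)=\{j\in\{0,1\}: r.\old[j]\ne r.\new[j]\}$. We call $r$ \emph{open} if $J(r)$ is empty, and \emph{full} otherwise. Initially each node has the label $(0,\none,a)$, where $a$ is the product of the initial elements below it, and both $\old$ and $\new$ hold the initial labels of its children.

\begin{algorithmic}[1]
\Function{read}{}
  \State \Return $R[\rootnode].\fn{rd}().\lab.\val$
\EndFunction
\Function{write-and-f$_i$}{$a$}
  \State $n\gets R[i].\fn{rd}().\lab.\num+1$; \ $x\gets(i,n)$
  \For{each node $c\ne\rootnode$ on the path from leaf $i$ to the root}
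    \State $\Up[c].\fn{reset}(x)$; \ $\Down[c].\fn{reset}(x)$
  \EndFor
  \State $R[i].\fn{wr}((n,x,a))$ \label{l-announce}
  \State $(\lambda,\rho)\gets\fn{complete}(x)$
  \State \Return $\lambda\,a\,\rho$
\EndFunction
\Function{complete}{$x$} \Comment{$x=(i,n)$}
  \For{each inner node $u$ above leaf $i$, from the bottom up}
    \State $\fn{refresh}(u)$; \ $\fn{refresh}(u)$ \label{l-climb}
  \EndFor
  \State \Return $\fn{context}(i,x)$
\EndFunction
\algstore{impl}
\end{algorithmic}

A write announces itself at its leaf, moves up to the root, and then finds the products $\lambda$ and $\rho$ of the elements to its left and right. The next two functions do the moving. The function \fn{fill} merges the children's waiting batches at an open node. The function \fn{refresh} also reopens a full node, after making sure that its batch has been taken and its record has been saved.

\begin{algorithmic}[1]
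\algrestore{impl}
\Function{fill}{$u$}
  \State $r\gets R[u].\fn{rd}()$
  \State $s[0]\gets R[u_0].\fn{rd}().\lab$; \ $s[1]\gets R[u_1].\fn{rd}().\lab$
  \If{$r$ is open \textbf{and} $s\ne r.\new$}
    \State $j\gets$ the least index with $s[j]\ne r.\new[j]$
    \State $\ell\gets(r.\lab.\num+1,\ s[j].\lead,\ s[0].\val\cdot s[1].\val)$ \label{l-label}
    \State $R[u].\fn{CAS}(r,(\ell,r.\new,s))$ \label{l-fill-cas}
  \EndIf
\EndFunction
\Function{refresh}{$u$}
  \State $\fn{fill}(u)$
  \State $r\gets R[u].\fn{rd}()$ \label{l-read}
  \If{$r$ is full}
    \State \textbf{if} $u\ne\rootnode$ \textbf{then} $\fn{refresh}(\parent(u))$ \label{l-room}
    \State \textbf{for} $j\in J(r)$ \textbf{do} $\Up[u_j].\fn{put}(r.\new[j].\lead,\ r)$ \label{l-save}
    \State $R[u].\fn{CAS}(r,(r.\lab,r.\new,r.\new))$ \label{l-reopen} \Comment{Reopens $r$}
  \EndIf
  \State $\fn{fill}(u)$
\EndFunction
\algstore{impl}
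\end{algorithmic}

Finally, \fn{context} follows the saved records towards the root. On the way back it passes the left and right products to \emph{both} parts of each batch.

\begin{algorithmic}[1]
\algrestore{impl}
\Function{context}{$c,x$}
  \State \textbf{if} $c=\rootnode$ \textbf{then} \Return $(e,e)$
  \State $u\gets\parent(c)$; \ $r\gets\Up[c].\fn{get}(x)$ \label{l-get-up}
  \If{$r\ne\none$ \textbf{and} $\fn{context}(u,r.\lab.\lead)$ returns a pair $(\lambda,\rho)$}
    \State \textbf{if} $0\in J(r)$ \textbf{then} $\Down[u_0].\fn{put}(r.\new[0].\lead,\ (\lambda,\ r.\old[1].\val\cdot\rho))$ \label{l-left}
    \State \textbf{if} $1\in J(r)$ \textbf{then} $\Down[u_1].\fn{put}(r.\new[1].\lead,\ (\lambda\cdot r.\new[0].\val,\ \rho))$ \label{l-right}
  \EndIf
  \State \Return $\Down[c].\fn{get}(x)$ \label{l-get-down}
\EndFunction
\end{algorithmic}

A name passed to \fn{put} always comes from a label, and a call resets its cells before its name appears in any label. So Observation~\ref{obs-mailbox} applies. The lemmas below allow any thread to call $\fn{complete}(x)$ once $x$ has executed line~\ref{l-announce}. We will use this freedom only in Chapter~\ref{ch-ext}.

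Fix an execution. At an inner node $u$, line~\ref{l-fill-cas} replaces an open record by a full one with the next label number, and line~\ref{l-reopen} replaces a full record by an open one with the same $\lab$ and $\new$. Thus a record that has left $R[u]$ never comes back, and each node has one label for each number it reaches. Call a \fn{fill} \emph{successful} if its CAS succeeds. Then $R[u]$ did not change between its read and its CAS, so successful fills of $u$ do not overlap in time.

For a child $c=u_j$, let $\made(c)$ be the current value of $R[c].\lab.\num$, and let $\taken(c)$ be the current value of $R[u].\new[j].\num$. The first never decreases. Neither does the second, because it is copied from the first by fills that do not overlap.

\begin{lemma}\label{lem-refresh}
Consider a completed call to $\fn{refresh}(u)$, and let $c$ be a child of $u$.
\begin{enumerate}
\item[(a)] If $\made(c)\ge k$ at the start of the call, then $\taken(c)\ge k$ at its end.
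\item[(b)] Every full record installed in $R[u]$ before the call has been reopened by its end.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b), either the record is gone by line~\ref{l-read}, or the call attempts the CAS in line~\ref{l-reopen} on it.

Suppose that (a) fails. Then $\taken(c)<k\le\made(c)$ throughout the call. So if either of its two calls to $\fn{fill}(u)$ reads an open record, it attempts its CAS, and afterwards that record is gone.

Some open record $o$ is installed in $R[u]$ after the call starts and before the second of these fills. If line~\ref{l-read} reads a full record, this happens by the end of line~\ref{l-reopen}. If it reads an open record, then the first fill cannot have read that record, so it was installed during the call.

The second fill either reads $o$ or finds it gone, so $o$ is replaced before the call ends. The successful fill that replaces it reads $o$ and then $R[c]$, both during our call. It therefore makes $\taken(c)\ge k$, a contradiction.
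\end{proof}

\begin{lemma}\label{lem-noskip}
If a full record $r$ is installed in $R[u]$ and $j\in J(r)$, then $r.\new[j].\num=r.\old[j].\num+1$.
\end{lemma}
\begin{proof}
Let $c=u_j$. Before $\made(c)$ passes from $k\ge1$ to $k+1$, some call to $\fn{refresh}(u)$ starts with $\made(c)=k$ and completes. If $c$ is a leaf, its $k$-th write makes this call in line~\ref{l-climb}. Otherwise, the thread that reopens the $k$-th full record of $c$ makes it in line~\ref{l-room}. By Lemma~\ref{lem-refresh}(a), we thus always have $\made(c)\le\taken(c)+1$. Installing $r$ raises $\taken(c)$ from $r.\old[j].\num$ to $r.\new[j].\num$, a number that $\made(c)$ has already reached. So the increase is exactly one.
\end{proof}

We can now define the \emph{batches}, which are sequences of calls used only in the proof. At a leaf $i$, the batch $B(i,n)$ consists of the call $(i,n)$. At an inner node $u$ whose $k$-th full record is $r$, the batch $B(u,k)$ is the concatenation of the batches $B(u_j,r.\new[j].\num)$ for $j\in J(r)$, with the left one first. These one or two batches are its \emph{parts}, it is their \emph{parent}, and $r$ is its record. The \emph{leader} of $B(c,k)$ is the call named in label number $k$ of $c$. By line~\ref{l-label}, the leader of a batch at an inner node leads one of its parts. In particular, every batch contains its leader.

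By Lemma~\ref{lem-noskip}, a node takes the batches of each child in order, with no omissions or repetitions. That is, if $r$ is a record of $u$ with label number $k\ge0$, then
\begin{equation}\label{eq-order}
\text{the calls below $u_j$ in } B(u,1)\cdots B(u,k) \text{ form the sequence } B(u_j,1)\cdots B(u_j,r.\new[j].\num).
\end{equation}
By induction on height, no call occurs twice in the batches of one node. Hence a batch is determined by its node and its leader.

Let $\sigma=B(\rootnode,1)\,B(\rootnode,2)\cdots$. This will be the serialization order of the writes. Imagine running $\sigma$ on the single-threaded specification. If a batch $B$ at node $c$ is contained in a root batch, then it is a contiguous block of $\sigma$, and it changes only elements below $c$. So the products $\lambda$ and $\rho$ of the elements to the left and to the right of the subtree of $c$ are constant during $B$. We call $(\lambda,\rho)$ the \emph{context} of $B$. A root batch has context $(e,e)$.

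\begin{lemma}\label{lem-values}
\leavevmode
\begin{enumerate}
\item[(a)] The field $\val$ of label number $k$ of a node $c$ is the product of the elements below $c$ after the writes $B(c,1)\cdots B(c,k)$ are applied to the initial array.
\item[(b)] If a batch has record $r$ and context $(\lambda,\rho)$, then the pairs in lines~\ref{l-left} and~\ref{l-right} are the contexts of its left and right parts, whenever these parts exist.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is clear for leaves and for $k=0$. The other cases follow from \eqref{eq-order} and line~\ref{l-label} by induction on height.

For (b), let the batch be $B(u,k)$. Applying \eqref{eq-order} from the root down to $u$ shows that the calls below $u$ that precede it in $\sigma$ are $B(u,1)\cdots B(u,k-1)$. Also, $r.\old$ is the field $\new$ of the preceding record. So by \eqref{eq-order} and (a), the product of the elements below $u_j$ is $r.\old[j].\val$ just before the batch and $r.\new[j].\val$ just after it. The left part comes first, so it runs while the product below $u_1$ is $r.\old[1].\val$. The right part runs while the product below $u_0$ is $r.\new[0].\val$.
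\end{proof}

It remains to show that a write obtains its context, even though the cells it consults may be reused.

\begin{lemma}\label{lem-context}
In every call $\fn{context}(c,x)$ made within $\fn{complete}(w)$, the call $x$ is the leader of a batch $B$ at $c$ that contains $w$. The return value is the context of $B$, or else it is $\none$ and $x$ has retired by then.
\end{lemma}
\begin{proof}
Consider the loop in $\fn{complete}(w)$. Suppose that $w$ is in a batch at a child of $u$ when the iteration for $u$ begins. By Lemmas~\ref{lem-refresh}(a) and~\ref{lem-noskip}, that batch has a parent after the first \fn{refresh}. By Lemma~\ref{lem-refresh}(b), the parent's record has been reopened after the second, and the thread that reopened it had executed line~\ref{l-save}.

So when the loop ends, $w$ is in a batch at every node of its path. For each such batch $B$, with node $c\ne\rootnode$ and leader $x$, some $\Up[c].\fn{put}(x,\cdot)$ has been executed. As $c$ and $x$ determine $B$, every such put carries the record of the parent of $B$. Observation~\ref{obs-mailbox} now gives:
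\begin{equation}\label{eq-up}
\text{line~\ref{l-get-up} yields the record of the parent of $B$, or it yields $\none$ and $x$ is retired.}
\end{equation}
Thus the recursion follows the batches that contain $w$, which is the first claim.

We prove the second claim by induction on the depth of $c$, for all calls in the execution at once. It is clear at the root. Let $c$ have parent node $u$. By the inductive hypothesis and Lemma~\ref{lem-values}(b), every $\Down[c].\fn{put}(x,\cdot)$ carries the context of $B$. So line~\ref{l-get-down} returns that context or $\none$. Suppose that $x$ is not retired when this line is executed. By Observation~\ref{obs-mailbox}, it suffices to find one such put that has already happened.

By \eqref{eq-up}, our call has obtained the record $r$ of the parent $B'$ of $B$ and has called $\fn{context}(u,z)$, where $z$ is the leader of $B'$. If this returned a pair, our call has executed the put itself.

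Otherwise, by the inductive hypothesis, $z$ has retired, so it has finished its own call to $\fn{complete}(z)$. During that call $z$ was not retired, and $z$ leads every batch that contains it from its leaf up to $B'$. By \eqref{eq-up}, its recursion therefore obtained $r$ and called $\fn{context}(u,z)$. By the inductive hypothesis, this returned a pair. So $z$ executed lines~\ref{l-left} and~\ref{l-right} for $r$, and these include the put for $B$.
\end{proof}

\begin{theorem}\label{thm-main}
Let $f$ be associative and $N\ge2$, and suppose that calls to \fn{write-and-f}$_i$ with the same $i$ never overlap. Then the implementation serializes to the write-and-f-array and is wait-free: \fn{read} takes one step and \fn{write-and-f} takes $O(\log^2N)$ steps. It uses $O(N\log N)$ CAS objects. In an execution with at most $M$ writes, each of them holds $O(1)$ values and $O(\log M+\log N)$ further bits.
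\end{theorem}
\begin{proof}
Serialize the writes of each root batch at the CAS that installs its record, in their order within the batch. Serialize each \fn{read} at its only step. A write enters a root batch after it executes line~\ref{l-announce} and, by Lemma~\ref{lem-context}, before it returns. So all completed calls are serialized within their execution intervals, and the writes are serialized in the order $\sigma$.

By Lemma~\ref{lem-values}(a), a \fn{read} returns the product of the array after exactly the writes serialized before it. A write $x$ of value $a$ is not retired while it runs. By Lemma~\ref{lem-context}, it therefore obtains the context $(\lambda,\rho)$ of the leaf batch that consists of $x$ alone. Its result $\lambda a\rho$ is the product of the array just after $x$ in $\sigma$, as required.

Each of \fn{refresh} and \fn{context} takes $O(1)$ steps apart from at most one recursive call on the parent node, and hence $O(h)$ steps in total. A write performs $2h$ resets and starts $2h$ refreshes and one \fn{context}, so it takes $O(h^2)$ steps.

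There are $2N-1$ objects $R[c]$ and $2Nh$ mailbox cells. Each holds at most five labels and one more name. All counters are at most $M$, because the batches of a node are nonempty and disjoint.
\end{proof}

The $\log N$ bits hold array indices, which the history object of \cite{obryk} also stores in a CAS object. Local work, including the applications of $f$, is $O(1)$ per step. A running write needs $O(\log N)$ local variables, so the memory bound also covers the local memory of the writers.

Fetch-and-add for $P$ threads follows as in \cite{obryk}. Take $N=P$, let $f$ be addition, and start with all elements zero. Thread $p$ keeps the sum $t_p$ of its own increments. To add $d$, it increases $t_p$ by $d$ and returns $\fn{write-and-f}_p(t_p)-d$. This takes $O(\log^2P)$ steps and $O(P\log P)$ memory, and the counter can be read in one step.

\chapter{Extensions and Open Problems}\label{ch-ext}

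The serialization theorem in \cite{obryk} is stated for a larger interface, which its recursive construction needs. There, the call $(i,n)$ returns a triple consisting of $n$, a version and the product, and \fn{read} returns a version and the product. Versions must not decrease in the serialization order, and the version of a write must exceed that of every earlier read. A further operation $\fn{get-last}(i)$ returns the triple of the latest write to element $i$, or a fixed initial triple if there is none. Our proof has no use for this interface, but we can provide it with the same bounds and with $O(\log^2N)$ steps for \fn{get-last}, as in \cite{obryk}.

For the versions, apply Theorem~\ref{thm-main} to pairs, with the product $(n,a)(n',a')=(n+n',aa')$. The first components are initially zero, and the call $(i,n)$ writes the pair $(n,a)$. The first component of a result then counts the writes serialized so far, so it is a valid version.

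For \fn{get-last}, let every write to element $i$ store its triple in a new CAS object $L[i]$ just before it returns. The operation $\fn{get-last}(i)$ reads the label of leaf $i$. Let $n$ be its number. If $n=0$, the operation returns the initial triple and is serialized at that read. Otherwise it calls $\fn{complete}((i,n))$. By Lemma~\ref{lem-context}, there are two cases.
\begin{itemize}
\item It obtains the context of $(i,n)$. It then computes that call's triple from the context and the label, and returns it.
\item It obtains $\none$, so $(i,n)$ has returned. It then returns $L[i].\fn{rd}()$.
\end{itemize}
In both cases the result is the triple of a call $(i,n')$ with $n'\ge n$ that is serialized before \fn{get-last} ends. The call $(i,n'+1)$ had not executed line~\ref{l-announce} when \fn{get-last} read the label, so it was not yet serialized. Hence at some moment during \fn{get-last}, the latest serialized write to element $i$ is $(i,n')$. We serialize \fn{get-last} at that moment.

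This work leaves two questions unanswered:
\begin{itemize}
\item Can write-and-f take $O(\log N)$ steps while the memory remains $O(N\log N)$?
\item Can the single-writer restriction be removed at a similar cost, as asked in \cite{obryk}?
\end{itemize}

\end{document}
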